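# The wealth bound for the binary switch portfolio: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of Li, Chen, Feng and Ying (2017), which bounds the wealth of their binary switch portfolio from below and concludes that it eventually does at least as well as the 1/N portfolio. A one-line identity determines this wealth exactly. It yields the published bound, with the same constants, under a condition on the classifier that is both necessary and sufficient. The published hypotheses do not imply this condition, and the theorem as printed is false. For every threshold in $(0,1)$, there is a stationary two-stock market in which those hypotheses hold, the 1/N portfolio keeps its capital, and the wealth of the binary switch portfolio tends to zero. We also give conditions on error probabilities under which both conclusions are valid.

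*Keywords:* Binary switch portfolio; Cost-sensitive classification; Market timing; Portfolio selection

*JEL Classification:* C38, C44, G11

## 1. Introduction

Equal weighting is a difficult benchmark to beat in portfolio selection (DeMiguel *et al.* 2009). Sequential methods attempt to do so by learning from past prices. The universal portfolio of Cover (1991) averages constant rebalanced portfolios according to their past wealth, while the successive constant rebalanced portfolio (SCRP) of Gaivoronski and Stella (2000) holds the best one so far. One may also alternate between following the leader and a cautious rule, as de Rooij *et al.* (2014) did for prediction with expert advice.

The binary switch portfolio (BSP) of Li *et al.* (2017) uses a classifier to alternate between the SCRP and the 1/N portfolio. Their main result, theorem 3.5, bounds its log-wealth from below by a weighted average of the log-wealths of the 1/N portfolio and an oracle, less a penalty for misclassification. Their argument divides the periods into four types, compares the BSP with both benchmarks on each type, and combines the two resulting inequalities. We know of no other proof or earlier correction.

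In this paper, that argument is replaced by a single identity: the log-wealth of the BSP *equals* the weighted average less the total cost of its wrong decisions. The identity also shows that **the theorem cannot be proved with its printed hypotheses, because it is then false**. Its Condition (B.1) limits how often the classifier errs, whereas the conclusion depends on what the errors cost. We prove both conclusions, unchanged, after replacing (B.1) by a cost-weighted version. No weaker replacement gives the bound, and any assumption that justifies the steps of the published argument implies ours.

The underlying ideas are well known. Writing the regret of a binary decision as a weighted classification error is standard in cost-sensitive learning; see Zadrozny *et al.* (2003), Elliott and Lieli (2013) and Babii *et al.* (2020). In market timing, Merton (1981) and Henriksson and Merton (1981) measured skill by conditional probabilities of a correct forecast, and Cumby and Modest (1987) stressed the role of the size of the return. Our contribution is to apply these ideas to the BSP and to construct the counterexamples.

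Section 2 recalls the BSP and the published statement. Section 3 presents the identity and the corrected theorem, and section 4 gives two counterexamples. Section 5 concludes. Conditions are listed in appendix 1 and proofs are in appendix 2. No result of Li *et al.* (2017) is used.

## 2. The switching method

### 2.1. The portfolios

Let $\boldsymbol x_k\in(0,\infty)^p$ be the gross returns of $p$ stocks in period $k$, and let $\mathcal F_k=\sigma(\boldsymbol x_1,\dots,\boldsymbol x_k)$. A strategy is a sequence of $\mathcal F_{k-1}$-measurable vectors $\boldsymbol b_k$ in the unit simplex. Log-returns are taken to be integrable throughout. The 1/N portfolio is $\boldsymbol b^{(0)}_k=(1/p,\dots,1/p)^T$, and the SCRP $\boldsymbol b_k^{(\infty)}$ maximizes $\prod_{i<k}\boldsymbol x_i^T\boldsymbol b$ over the simplex. Put

$$D_k=\log \boldsymbol x_k^T\boldsymbol b_k^{(\infty)}-\log \boldsymbol x_k^T\boldsymbol b_k^{(0)}.$$

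The oracle holds $\boldsymbol b_k^{(\eta_k^*)}$. Here $\eta_1^*=0$ and, for $k\ge2$, $\eta_k^*=\infty$ if $D_k>0$ and $\eta_k^*=0$ if $D_k<0$. Ties are broken by any fixed rule.

Period $k\ge2$ has label 1 if $\eta_k^*=\eta_{k-1}^*$, and label 2 otherwise. A classifier supplies an $\mathcal F_{k-1}$-measurable prediction $\kappa(k)$ of the label. Let $I_k$ be the indicator that this prediction is wrong, and set

$$N_n=\sum_{k=3}^nI_k,\qquad \mathcal E_n=\frac{N_n}{n-2}.$$

Given a threshold $u>0$, the BSP holds $\boldsymbol b_k^{(\tilde\eta_k)}$, where $\tilde\eta_1=0$ and

$$\tilde\eta_k=\begin{cases}\eta_{k-1}^*,&\text{if }\kappa(k)=1\text{ and }\mathcal E_{k-1}\le u,\\ 0,&\text{otherwise.}\end{cases}\tag{1}$$

For $k=2,3$, where $\mathcal E_{k-1}$ is undefined, either branch may be taken. Li *et al.* (2017) recommend the $K$-nearest neighbour classifier. It sets $\kappa(k)=1$ exactly when $k>K+1$ and more than half of the preceding $K$ labels equal 1.

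### 2.2. The published bound

Let $\mathcal H_k$ be generated by $\mathcal F_{k-1}$ and $\eta_1^*,\dots,\eta_k^*$. The logarithm of the *compressed wealth* of a strategy is

$$V_n=\sum_{k=1}^n\mathrm E[\log \boldsymbol x_k^T\boldsymbol b_k\mid\mathcal H_k].$$

We write $V_n^{(0)}$, $V_n^*$ and $\tilde V_n$ for its values under the 1/N portfolio, the oracle and the BSP. For $i,j\in\{0,\infty\}$, let

$$\Upsilon_{i,j}=\sum_{k=2}^n\mathbf 1\{\eta_{k-1}^*=i,\ \eta_k^*=j\}\,\mathrm E\big[|D_k|\,\big|\,\mathcal H_k\big].$$

Finally, define

$$S_n=\Upsilon_{\infty,\infty}+\Upsilon_{\infty,0},\qquad A_n=\frac{\Upsilon_{0,\infty}V_n^{(0)}+\Upsilon_{\infty,\infty}V_n^*}{\Upsilon_{0,\infty}+\Upsilon_{\infty,\infty}},$$

with $A_n=V_n^{(0)}$ if the denominator vanishes. Theorem 3.5 of Li *et al.* (2017) asserts that Conditions (B.1) and (B.2) imply, as $n\to\infty$,

$$\mathrm P\{\tilde V_n\ge A_n-uS_n\}\to1\tag{2}$$

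and

$$\mathrm P\{\tilde V_n\ge V_n^{(0)}\}\to1.\tag{3}$$

## 3. The wealth of the BSP

### 3.1. An exact identity

By (1), the BSP has a decision to make only when $\eta_{k-1}^*=\infty$. A wrong decision costs $|D_k|$. Thus $S_n$ is the total amount at stake, and the part of it that is lost is

$$L_n=\sum_{k=2}^n\mathbf 1\{\eta_{k-1}^*=\infty\}\,\mathrm E\big[|D_k|\,\mathbf 1\{\tilde\eta_k\ne\eta_k^*\}\,\big|\,\mathcal H_k\big].$$

Our replacement for (B.1), Condition (B.1′), is that $\mathrm P\{L_n\le uS_n\}\to1$. In words, the cost-weighted error rate is at most $u$.

**Theorem 3.1** *For every market, classifier and $n$, almost surely,*

$$\tilde V_n=A_n-L_n=V_n^{(0)}+\Upsilon_{\infty,\infty}-L_n.\tag{4}$$

*Consequently:*

(a) *The bound* (2) *holds if and only if Condition* (B.1′) *holds.*

(b) *Conditions* (B.1′) *and* (B.2) *imply* (3).

*Remark 1* Theorem 3.1 covers every situation in which the published argument is valid. Display (B12) of Li *et al.* (2017), with its counterpart for periods of type $(\infty,0)$, asserts that each summand of $L_n$ is at most $u$ times the corresponding summand of $S_n$. Any hypothesis that justifies those two steps therefore implies (B.1′). The second expression in (4) is the exact form of their inequality (B14).

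*Remark 2* Those two steps are where the published argument fails. They bound an error probability conditional on $\mathcal H_k$ by $u$, although (B.1) concerns unconditional probabilities. Since $I_k$ is $\mathcal H_k$-measurable, the conditional probability is in fact 0 or 1. The steps also omit the test $\mathcal E_{k-1}\le u$ in (1).

*Remark 3* The proof of theorem 3.1 does not use the $\mathcal F_{k-1}$-measurability of $\kappa(k)$, so randomized classifiers are covered. It is also unchanged if $\mathcal H_k$ is replaced by $\mathcal F_k$ in all definitions, which gives the same result for realized wealth.

### 3.2. Conditions on error probabilities

Condition (B.1′) is an exact criterion, but one may prefer hypotheses on the accuracy of the classifier. Part (a) of the next result uses a conditional form of (B.1). Part (b) gives a guarantee in terms of the unconditional error $\mathcal E(\kappa)=\limsup_k\mathrm P(I_k=1)$.

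**Proposition 3.2** *Let $0<u<1$, assume Condition* (A.2)*, and put $M=\log(c_2/c_1)$.*

(a) *Under Conditions* (C.1) *and* (C.2)*, almost surely $L_n\le uS_n$ for all large $n$. Hence* (2) *holds, and so does* (3) *if* (B.2) *is satisfied.*

(b) *We always have $L_n\le M(3+N_n/u)$. If $\mathrm P\{S_n\ge cn\}\to1$ for some $c>0$, then*

$$\limsup_{n\to\infty}\mathrm P\{\tilde V_n<A_n-uS_n\}\le\frac{M\,\mathcal E(\kappa)}{cu^2}.$$

*Remark 4* Condition (C.1) is met if $\mathrm P(I_k=1\mid\mathcal F_{k-1},|D_k|)\le v<u$ from some fixed period on. This asks the classifier to be accurate whatever the past and whatever the size of the next move.

## 4. Counterexamples

Both markets in this section have two stocks, with

$$\boldsymbol x_k=(1+r_k,\ 1-r_k)^T,\tag{5}$$

where $r_k$ takes finitely many non-zero values in $(-1,1)$. The wealth of the 1/N portfolio is then identically 1. Besides (B.1) and (B.2), both markets satisfy the regularity conditions (A.1) and (A.2), although the published theorem does not require them.

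### 4.1. A periodic market

In the first market, a short burst of losses makes the classifier leave the SCRP just before its only large gain.

**Theorem 4.1** *For every $u\in(0,1)$ and $K\ge1$, there is a stationary ergodic market of the form* (5) *with the following properties under the $K$-nearest neighbour classifier.*

(a) *Conditions* (A.1), (A.2), (B.1) *and* (B.2) *hold, with $\mathcal E(\kappa)<u$.*

(b) *The realized and compressed wealths of the BSP tend to zero exponentially fast.*

(c) *The probabilities in* (2) *and* (3) *equal zero for all large $n$.*

For example, take $K=1$ and $u=0.1$. Let $r_k$ repeat a cycle of length 40, started at a uniformly random position, consisting of $-0.2,\ 0.005,\ 0.5$ and then 37 copies of $0.005$. In the long run, the classifier errs only at the values $-0.2$ and $0.5$. Its error rate is 5%, but $L_n/S_n$ tends to about 77%. The ratio $\Upsilon_{\infty,\infty}/S_n$ tends to about $0.73$, so (B.2) holds. Table 1 gives the growth rates.

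Table 1. Long-run growth of log-wealth per cycle. The last entry is $\log0.8+37\log1.005$.

| 1/N | SCRP | Oracle | Lower bound in (2) | BSP |
|---|---|---|---|---|
| 0 | 0.372 | 0.595 | 0.509 | −0.039 |

*Remark 5* Since $L_n\le S_n$, Condition (B.1′) is automatic for $u\ge1$. The printed theorem is thus true exactly for the thresholds $u\ge1$, at which (B.1) imposes no restriction.

### 4.2. A market with independent returns

One might hope to keep (B.1) and modify the algorithm instead. The next result excludes this for $u<1/2$. Note that $A_n-uS_n$ does not depend on the strategy.

**Theorem 4.2** *For every $u\in(0,1/2)$ and $K\ge1$, there is an i.i.d. market of the form* (5) *in which Conditions* (A.1), (A.2), (B.1) *and* (B.2) *hold for the $K$-nearest neighbour classifier, but every strategy almost surely satisfies $V_n<A_n-uS_n$ for all large $n$.*

## 5. Concluding remarks

The wealth bound for the BSP reduces to an identity for a single period. That identity gives the bound with its original constants and determines exactly when it holds. A small frequency of errors is not enough, because a few errors may carry most of the amount at stake.

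These findings do not concern the empirical results of Li *et al.* (2017) or their separate theorems on the aggregating algorithm. They do suggest weighting each period by $|D_k|$ when training and monitoring the classifier. Whether this helps on market data remains to be examined.

## Appendix 1. Conditions

The first four conditions are those of Li *et al.* (2017), with their labels.

(A.1) The smallest eigenvalue of $n^{-1}\sum_{k\le n}\boldsymbol x_k\boldsymbol x_k^T/(\boldsymbol x_k^T\boldsymbol x_k)$ has lower limit greater than some constant $\delta>0$.

(A.2) All entries of all $\boldsymbol x_k$ lie in a fixed interval $[c_1,c_2]\subset(0,\infty)$.

(B.1) $\mathcal E(\kappa)=\limsup_k\mathrm P(I_k=1)\le u$.

(B.2) $\mathrm P\{\Upsilon_{\infty,\infty}\ge uS_n\}\to1$.

The remaining conditions are introduced here.

(B.1′) $\mathrm P\{L_n\le uS_n\}\to1$.

(C.1) There is a constant $v<u$ such that, almost surely, for all large $k$,

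$$\mathrm E[I_k\mid\mathcal F_{k-1}]\le v\quad\text{and}\quad \mathrm E\big[I_k|D_k|\,\big|\,\mathcal F_{k-1}\big]\le v\,\mathrm E\big[|D_k|\,\big|\,\mathcal F_{k-1}\big].$$

(C.2) $S_n\to\infty$ almost surely.

## Appendix 2. Proofs

*Proof of Theorem 3.1* Put $\theta_k^*=\mathbf 1\{\eta_k^*=\infty\}$ and $\tilde\theta_k=\mathbf 1\{\tilde\eta_k=\infty\}$. Relative to the 1/N portfolio, the log-return of the oracle in period $k$ is $\theta_k^*|D_k|$ and that of the BSP is $\tilde\theta_kD_k$. Both vanish for $k=1$. Disagreeing with the oracle costs exactly $|D_k|$, and $\tilde\theta_k=\theta_{k-1}^*\tilde\theta_k$ by (1). Hence, for $k\ge2$,

$$\tilde\theta_kD_k=\theta_{k-1}^*\big(\theta_k^*-\mathbf 1\{\tilde\eta_k\ne\eta_k^*\}\big)|D_k|.$$

Since $\theta_{k-1}^*$ and $\theta_k^*$ are $\mathcal H_k$-measurable, conditioning on $\mathcal H_k$ and summing gives

$$V_n^*-V_n^{(0)}=\Upsilon_{0,\infty}+\Upsilon_{\infty,\infty},\qquad \tilde V_n-V_n^{(0)}=\Upsilon_{\infty,\infty}-L_n.$$

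The first equality gives $A_n=V_n^{(0)}+\Upsilon_{\infty,\infty}$, and the second then gives (4). Thus the event in (2) is $\{L_n\le uS_n\}$, which proves (a). The event in (3) is $\{L_n\le\Upsilon_{\infty,\infty}\}$. It contains $\{L_n\le uS_n\le\Upsilon_{\infty,\infty}\}$, which proves (b). □

The supplementary results use Lévy's conditional strong law (see Freedman 1973) in the following form. Let $Y_k$ be $\mathcal F_k$-measurable, non-negative and uniformly bounded. Then, almost surely, the series $\sum Y_k$ and $\sum\mathrm E[Y_k\mid\mathcal F_{k-1}]$ either both converge, or both diverge with the ratio of their partial sums tending to 1.

*Proof of Proposition 3.2* Condition (A.2) gives $|D_k|\le M$. By (1), for $k\ge4$,

$$\mathbf 1\{\tilde\eta_k\ne\eta_k^*\}=I_k\quad\text{on the event }\{\eta_{k-1}^*=\infty,\ \mathcal E_{k-1}\le u\}\in\mathcal F_{k-1}.\tag{6}$$

(a) All statements in this part hold almost surely. Lévy's law for $I_k$, together with (C.1), gives $\limsup_n\mathcal E_n\le v$. So $\mathcal E_{k-1}\le u$ for all large $k$. By (6) and (C.1), for all large $k$ the $k$th summand of $L_n$ has $\mathcal F_{k-1}$-conditional mean

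$$\theta_{k-1}^*\mathrm E\big[I_k|D_k|\,\big|\,\mathcal F_{k-1}\big]\le v\,\theta_{k-1}^*\mathrm E\big[|D_k|\,\big|\,\mathcal F_{k-1}\big].$$

The right side is $v$ times the conditional mean of the $k$th summand of $S_n$. Applying Lévy's law to both sums yields $L_n\le(v+o(1))S_n+O(1)$. By (C.2), this is eventually at most $uS_n$. Theorem 3.1 gives the remaining claims.

(b) Let $n\ge3$. Let $\tau$ be the last $k\in\{4,\dots,n\}$ with $\mathcal E_{k-1}>u$, or $\tau=3$ if there is none. In both cases $u(\tau-3)\le N_\tau$. Bound the summands of $L_n$ by $M$ up to time $\tau$, and by $MI_k$ afterwards using (6). This gives

$$L_n\le M(\tau+N_n-N_\tau)\le M(3+N_n/u).$$

Hence $\limsup_n\mathrm EL_n/n\le M\mathcal E(\kappa)/u$. By Markov's inequality,

$$\mathrm P\{L_n>uS_n\}\le\mathrm P\{S_n<cn\}+\frac{\mathrm EL_n}{ucn},$$

and the claim follows from (4). □

Both counterexamples rely on one observation. In the market (5), the portfolio $\frac12(1+t,1-t)^T$, $t\in[-1,1]$, has gross return $1+tr_k$. Concavity of the logarithm gives

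$$\log(1+tr)\le\log(1+r)-(1-t)\frac{r}{1+r}.\tag{7}$$

Summing (7) over past periods shows that, whenever $\sum_{i<k}r_i/(1+r_i)>0$,

$$\boldsymbol b_k^{(\infty)}=(1,0)^T,\qquad D_k=\log(1+r_k),\qquad \eta_k^*=\infty\iff r_k>0.\tag{8}$$

Condition (A.2) is immediate in both markets. Condition (A.1) holds because two non-parallel return vectors occur with positive limiting frequencies.

*Proof of Theorem 4.1* Choose an integer $m>3K/u$, and choose $a\in(0,1)$ so small that

$$\frac{Ka}{1-a}<\frac13,\qquad\frac{\log(3/2)}{\log(3/2)-K\log(1-a)}>u.\tag{9}$$

Let $r_k$ run periodically through the positions $j=1,\dots,m$, starting from a uniformly random one, with values

$$\rho_j=\begin{cases}-a,&j=1,3,\dots,2K-1,\\ 1/2,&j=2K+1,\\ a/m,&\text{otherwise.}\end{cases}$$

This process is stationary and ergodic. It has only $m$ sample paths, so every eventual statement below holds from a non-random time on. The first $m$ returns reveal the starting position, so conditioning on $\mathcal H_k$ has no effect for $k>m$.

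The sum of $r/(1+r)$ over one cycle is at least $1/3-Ka/(1-a)>0$. Hence (8) holds for all large $k$. Eventually, therefore, positions $1,\dots,2K$ have label 2 and positions $2K+1,\dots,m$ have label 1.

(a) At positions $3K+1,\dots,m$, the current label and the preceding $K$ labels all equal 1, so the classifier is correct. The position at any given time is uniform. Thus both $\mathcal E(\kappa)$ and $\limsup_n\mathcal E_n$ are at most $3K/m<u$. This proves (B.1), and shows that the test $\mathcal E_{k-1}\le u$ is eventually always passed.

Each late cycle adds at least $\log(3/2)$ to $\Upsilon_{\infty,\infty}$ and exactly $-K\log(1-a)$ to $\Upsilon_{\infty,0}$. By (9), $\Upsilon_{\infty,\infty}\ge uS_n$ for all large $n$, which proves (B.2).

(b) Consider a late cycle.

- At position 1, the preceding $K$ labels equal 1, because $m>3K$, and $\eta_{k-1}^*=\infty$. The BSP holds the first stock and has gross return $1-a$.
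- At position $2K+1$, the preceding $K$ labels equal 2. The BSP holds the 1/N portfolio and has gross return 1.
- At every other position, its gross return is 1 or $1+r_k$, and so is at most $1+a/m$.

Over the cycle, both its realized and its compressed wealth are multiplied by at most

$$(1-a)(1+a/m)^m\le(1-a)e^a<1.$$

(c) By (b), $\tilde V_n\to-\infty$. On the other hand, $V_n^{(0)}=0$, and (4) gives $A_n-uS_n=\Upsilon_{\infty,\infty}-uS_n\ge0$ for all large $n$. □

*Proof of Theorem 4.2* Choose $a\in(0,1/2)$ such that

$$\gamma=(1-u)\log(1+a)+u\log(1-a)>0.$$

This is possible because $\gamma=(1-2u)a+O(a^2)$. Let $0<q<u/(K+2)$, with $q$ to be taken small below. Let $z_k$ be independent, with values $-a$, $a$, $q^2$ having probabilities $q$, $q$, $1-2q$. Put $r_k=z_k/(1-z_k)$.

Then $r_k/(1+r_k)=z_k$ has positive mean, so almost surely (8) holds for all large $k$. The positive and negative parts of $\log(1+r_k)$ have means

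$$g=-q\log(1-a)-(1-2q)\log(1-q^2),\qquad \ell=q\log(1+a),$$

and $g>qa>\ell$.

For $k>K+1$, the classifier is correct if $\eta_{k-K-1}^*=\dots=\eta_k^*=\infty$. Hence $\mathcal E(\kappa)\le(K+2)q<u$, which proves (B.1).

On the $\mathcal F_{k-1}$-measurable event $\{\sum_{i<k}z_i>0\}$, the variable $\mathrm E[|D_k|\mid\mathcal H_k]$ equals $g/(1-q)$ if $r_k>0$ and $\ell/q$ if $r_k<0$. The consecutive sign pairs $(+,+)$ and $(+,-)$ have limiting frequencies $(1-q)^2$ and $(1-q)q$. Therefore, almost surely,

$$\Upsilon_{\infty,\infty}/n\to(1-q)g,\qquad\Upsilon_{\infty,0}/n\to(1-q)\ell.$$

Since $g/(g+\ell)>1/2>u$, Condition (B.2) holds. Moreover, by (4),

$$\frac{A_n-uS_n}{n}\to(1-q)\big[(1-u)g-u\ell\big]\quad\text{almost surely.}\tag{10}$$

Now take any strategy. Inequality (7), independence and $\mathrm Ez_k>0$ give $\mathrm E[\log\boldsymbol x_k^T\boldsymbol b_k\mid\mathcal F_{k-1}]\le g-\ell$. The summands of $V_n$ are uniformly bounded, are $\mathcal F_k$-measurable, and have these same conditional means. Lévy's law, applied after adding a constant to each summand, gives $\limsup_nV_n/n\le g-\ell$ almost surely.

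As $q\to0$, the limit in (10) exceeds $g-\ell$ by

$$(1-u)\ell-ug+O(q^2)=\gamma q+O(q^2).$$

This is positive for sufficiently small $q$, which completes the proof. □
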